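# Prospective Learnability: Which Futures Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prospective learner commits, after finitely many samples, to a predictor for every future time. Existing guarantees are sufficient conditions, chiefly for finite families of processes. We give conditions that are necessary and sufficient. Consider any closed family of finite-alphabet processes and any bounded, time-dependent loss for which Bayes hypotheses are unique. One learner converges to Bayes risk on every member if and only if each nonempty closed subfamily contains a process whose Bayes hypothesis is insensitive to perturbations within that subfamily. For stationary processes under squared loss, this criterion can be read off the atoms of the power spectrum, and prospective empirical risk minimization (ERM) with a sinusoidal embedding of time learns whenever any learner does. We also characterize weak learnability of stationary binary sequences and show that it does not imply strong learnability. A countable spectrum always suffices to reach twice the Bayes risk, and the factor two cannot be improved.

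## 1 Introduction

A model that is never retrained has to know in advance how its task will change. De Silva et al. [1] turned this requirement into a learning problem. Data come from an unknown stochastic process. The learner commits to one predictor for each future time and is charged the long-run average loss. They proved that a form of ERM converges to Bayes risk when the process belongs to a finite family and two conditions hold. They left two questions open. Which families of processes are learnable, and under which losses? When, if ever, are weak and strong learnability equivalent?

This paper answers both questions for finite alphabets and the long-run average loss. The general characterization assumes that Bayes hypotheses are unique. It assumes no stationarity, mixing or concentration.

**What goes wrong for large families?** On any countable family, some learner converges to Bayes risk (Appendix A). But natural families are uncountable, and two obstacles appear.

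First, a learner can only ever output countably many hypotheses, while an arbitrarily small error in a frequency ruins a prediction over an infinite horizon.

Second, a pattern that lasts forever looks like one that lasts for a very long time. The learner must extrapolate the former and must not extrapolate the latter. A single process can present a new long-lived pattern at each of infinitely many time scales.

### Contributions

- Section 4 characterizes learnability for closed families of arbitrary processes, and for countable unions of such families.
- Section 5 drops closedness. Under a margin condition and convergence of empirical losses, a family is learnable exactly when a countable class attains Bayes risk and Bayes risk can be estimated. Prospective ERM then learns.
- Section 6 computes the limiting Bayes risk of every stationary process and expresses learnability through the power spectrum. One consequence is a single learner for all finite-state hidden Markov models.
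- Section 7 characterizes weak learnability of stationary binary sequences, separates it from strong learnability, and shows that the second obstacle costs exactly a factor of two.

All proofs are in Appendix B.

## 2 A setting for prospective learnability

**Data.** Samples $Z_s=(X_s,Y_s)$ lie in a finite set $\mathcal X\times\mathcal Y$. We identify a process with its law $P$. Laws converge if the probabilities of all finite words converge. This makes the space of processes compact and metrizable, and "closed" always refers to this space.

**Hypotheses and loss.** Predictions lie in a set $\mathcal A$, and the loss is a map $\ell:\mathbb N\times\mathcal A\times\mathcal Y\to[0,1]$. A hypothesis $h=(h_s)$ is a sequence of maps $\mathcal X\to\mathcal A$. Write
$$e_t(h)=\frac1t\sum_{s\le t}\ell(s,h_s(X_s),Y_s),\qquad L(h)=\limsup_t e_t(h).$$
The random variable $L(h)$ equals the future loss $\bar\ell_t(h,Z)$ of [1] for every $t$. For a bounded sequence $b$, let $\mathsf M(b_s)=\limsup_\tau\frac1\tau\sum_{s\le\tau}b_s$. We compare hypotheses using the pseudometric
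$$d(h,g)=\mathsf M\Big(\max_{x,y}\big|\ell(s,h_s(x),y)-\ell(s,g_s(x),y)\big|\Big).$$
On every sample path, $|L(h)-L(g)|\le d(h,g)$.

**Learner.** A *rule* $A$ maps a fixed finite number of initial samples to a hypothesis. A learner is a sequence of rules $A_t$, where $A_t$ uses at most $t$ samples. Its prospective risk is $R_t(A_t)=\mathbb E[L(A_t)\mid Z_{\le t}]$. The Bayes risk $R_t^*$ is the infimum over such rules.

**Limiting Bayes risk.** Let $V_P$ be the essential infimum under $P$ of the variables $L(h)$, over all hypotheses $h$. A countable class $\mathcal H$ *attains* $V_P$ if $\inf_{h\in\mathcal H}L(h)=V_P$ almost surely. Such a class exists for each $P$. The excess risk of a rule is $\Delta_P(A)=\mathbb E_P[L(A)-V_P]$.

**Lemma 1.** *For any law $P$:*

1. *For countable $\mathcal H$, the infimum of $\mathbb E_PL(A)$ over $\mathcal H$-valued rules is $\mathbb E_P\inf_{h\in\mathcal H}L(h)$.*
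2. *$R_t^*\to V_P$ in $L^1(P)$.*
3. *If $Q\ll P$ and $\Delta_P(A_t)\to0$, then $\Delta_Q(A_t)\to0$.*

**Definition 1 (Learnability).** A family $\mathcal Z$ is *learnable* if some learner has $\Delta_P(A_t)\to0$ for every $P\in\mathcal Z$. It is *uniformly learnable* if the convergence can be made uniform in $P$.

Strong learnability in [1] means that $\mathbb E_P[R_t(A_t)-R_t^*]\to0$ uniformly in $P$. By Lemma 1,
$$\text{uniformly learnable}\ \Rightarrow\ \text{strongly learnable}\ \Rightarrow\ \text{learnable}.$$
All three notions agree for finite families. The first two agree whenever $\mathbb E_P[R_t^*-V_P]\to0$ uniformly. This includes independent data, where $R_t^*=V_P$ by the zero–one law.

### 2.1 Four scenarios with illustrative examples

**Scenario A (A time-varying concept is observed through noise).** Let $\mathcal H$ be a class of binary hypotheses that is closed in the product topology. Under $P_h$, inputs are IID from a fixed distribution of full support, and $Y_s$ is $h_s(X_s)$ flipped independently with a fixed probability $\eta<1/2$. The loss is zero–one. We will see that learnability does not depend on $\eta$.

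**Scenario B (Data come from an unknown hidden Markov model).** The number of states is finite, but neither it nor the period is known or bounded. This family is learnable.

**Scenario C (The task changes at an unknown frequency).** Let $Y_s=\operatorname{sign}\cos 2\pi(s\vartheta+U)$, with $U$ uniform and $\vartheta$ irrational. The limiting Bayes risk is zero. Yet for all but countably many $\vartheta$, a given learner never beats chance.

**Scenario D (Data are either periodic or weakly mixing).** Each of these two families is learnable. Their union is not, even though periodic hypotheses attain Bayes risk on all of it.

## 3 How is this work related to earlier results?

**Prospective learning.** The guarantee in [1] is a sufficient condition for finite families. Later work studies embeddings of time empirically [2] and extends the sufficient condition to control [3]. We know of no earlier characterization.

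**Learning under general processes.** Hanneke [4] characterizes the input processes on which every fixed target function can be learned. Dawid and Tewari [5] study learnability of a fixed class under dependent data. Ryabko [6] characterizes predictable families for total variation and for average one-step divergence. None of these treats the long-run risk of a frozen, time-varying hypothesis.

**Consistent estimation.** Topological criteria for IID data go back to Le Cam and Schwartz [8] and to Dembo and Peres [9]. Theorem 1 is modeled on Baire's description of pointwise limits of continuous functions. Its proof uses the convex separation argument familiar from hypothesis testing [10]. Theorem 2 uses Lepski's selection method [11].

**Ergodic theory.** We rely on the classical splitting of a stationary process into almost periodic and weakly mixing parts [12]. For deterministic sequences, our robustness condition is mean equicontinuity at a point. The link between mean equicontinuity and discrete spectrum is known [13, 14].

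Ornstein and Weiss [15] and Gutman and Hochman [16] show that many invariants of a process cannot be estimated, using processes that imitate different laws at different scales. Our lower bound exploits the same phenomenon, through a category argument in the style of Parthasarathy [17]. Our upper bound of twice the Bayes risk ends with the inequality of Cover and Hart [18].

## 4 A characterization of prospective learnability

**Definition 2 (Unique Bayes hypothesis, margin).** A process $P$ is *determinate* if $\mathbb E_P\,d(A_n,A_n')\to0$ for any two sequences of rules whose excess risks tend to zero.

A family has a *margin* if there is a continuous, concave, nondecreasing $\varphi$ with $\varphi(0)=0$ such that, for every member $P$ and all $h,g$,
$$d(h,g)\le\varphi\big(\max\{L(h),L(g)\}-V_P\big)\quad P\text{-a.s.}$$

A margin makes every member determinate. Scenario A has a margin, and so does every stationary family in the forecasting task of Section 6.

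For determinate $P$, fix rules $B_m^P$ with $\Delta_P(B_m^P)\to0$. One can think of $B_m^P$ as the Bayes learner that knows $P$ and sees $m$ samples. The distance of a rule from the Bayes hypothesis is
$$D_P(A)=\lim_m\mathbb E_P\,d(A,B_m^P).$$
Determinacy ensures that this limit exists and does not depend on the choice of $B^P_m$.

**Definition 3 (Robust process).** A process $P\in F$ is *robust in $F$* if
$$\lim_{m\to\infty}\ \limsup_{Q\to P,\ Q\in F}D_Q(B_m^P)=0.$$

In words, a learner that wrongly believes in $P$ still finds nearly the right hypothesis, provided the truth is a member of $F$ close enough to $P$. We allow $Q=P$ in the limit, so isolated members are robust.

**Theorem 1 (Characterization of prospective learnability).** *Let $\mathcal Z=\bigcup_k\mathcal Z_k$ be a countable union of closed families of determinate processes. Then $\mathcal Z$ is learnable if and only if every nonempty closed subset $F$ of every $\mathcal Z_k$ has a member that is robust in $F$.*

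*A closed family with a margin is uniformly learnable if and only if all its members are robust in it.*

The criterion compares only two processes at a time. It does not require the process to be identifiable from data, or any average to converge. The main step of the proof merges rules that work on different parts of the family without deciding which part contains the truth.

The theorem also shows that a countable union of learnable closed families of determinate processes is learnable. Scenario D shows that this fails without closedness.

**Corollary 1 (Time-varying concepts).** *Scenario A is strongly learnable in the sense of [1] if and only if, for every $\varepsilon>0$, there is an $m$ such that any $h,g\in\mathcal H$ that agree up to time $m$ satisfy $d(h,g)\le\varepsilon$.*

*It is learnable if and only if every nonempty closed subclass contains an $h$ such that $d(g,h)\to0$ as $g\to h$ within the subclass.*

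## 5 When does prospective ERM learn?

Call a possibly uncountable class $\mathcal G$ a *dictionary* for $\mathcal Z$ if two conditions hold for each $P\in\mathcal Z$. First, $e_t(g)$ converges almost surely for every $g\in\mathcal G$. Second, some countable subclass of $\mathcal G$ attains $V_P$. These resemble the two conditions of [1], but they concern one process at a time and involve no rates.

**Theorem 2 (Prospective ERM learns whenever any learner does).** *Let $\mathcal Z$ be any family with a margin and a dictionary $\mathcal G$. Then $\mathcal Z$ is learnable if and only if both of the following hold.*

- **(C)** *One countable subclass $\{g_1,g_2,\dots\}\subseteq\mathcal G$ attains $V_P$ for all $P\in\mathcal Z$.*
- **(E)** *There are statistics $\hat V_t(Z_{\le t})$ with $\hat V_t-R_t^*\to0$ in probability for all $P\in\mathcal Z$.*

*In that case, $\mathcal Z$ is learned by minimizing $e_t$ over $\{g_1,\dots,g_k\}$, with $k$ chosen from the data.*

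**Remark 1 (How large should the hypothesis class be?).** Conditions (C) and (E) rule out the two obstacles described in the introduction. A countable class that attains Bayes risk is the assumption under which [1] treats finite families. Condition (E) is exactly what must be added in general. The learner enlarges its class until the training loss comes close to the estimated Bayes risk, and then it stops.

## 6 Stationary processes and their spectrum

From now on the loss does not depend on time. By Lemma 1, convergence to Bayes risk also passes to laws that are absolutely continuous with respect to a stationary one. This includes periodic processes started at a fixed phase.

Let $\xi_s\in\mathbb R^{\mathcal X\times\mathcal Y}$ be the indicator vector of $Z_s$. Put $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(\lambda)=e^{2\pi i\lambda}$. For stationary $P$ and $\lambda\in\mathbb T$, the ergodic theorem gives the almost sure limit
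$$c_\lambda=\lim_t\hat c_{\lambda,t},\qquad \hat c_{\lambda,t}=\frac1t\sum_{s\le t}\xi_s\chi(-\lambda s).$$
The numbers $\alpha_P(\lambda)=\mathbb E_P|c_\lambda|^2$ are the atoms of the power spectrum, and they sum to at most one. We call the countable set where they are positive the *spectrum* of $P$. The *trend* of $P$ is the random sequence of probability vectors
$$f_s=\sum_\lambda c_\lambda\chi(\lambda s).$$

A *Fourier hypothesis* has the form $h_s=\Psi(s\lambda_1,\dots,s\lambda_r)$, where $\Psi:\mathbb T^r\to\mathcal A^{\mathcal X}$ is constant on each cell of a finite partition into products of arcs. It is a predictor applied to a sinusoidal embedding of time.

For a real vector $p$, let
$$\beta(p)=\sum_x\inf_a\sum_yp(x,y)\ell(a,y).$$
When $p$ is a distribution, this is its ordinary Bayes risk. Let $w_\eta(p)$ be the supremum of $\max_{x,y}|\ell(u(x),y)-\ell(v(x),y)|$ over predictors $u,v$ whose risks under $p$ are less than $\beta(p)+\eta$.

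**Theorem 3 (Only the trend can be predicted).** *For every stationary $P$,*
$$V_P=\lim_\tau\frac1\tau\sum_{s\le\tau}\beta(f_s)\quad\text{a.s.}$$
*Fourier hypotheses are a dictionary for all stationary processes, and frequencies from the spectrum of $P$ suffice to attain $V_P$.*

*If $w_\eta(f_1)\to0$ almost surely as $\eta\to0$, then $P$ is determinate. If $w_\eta(f_1)\le w(\eta)$ almost surely for all members of a family, with $w(\eta)\to0$, then the family has a margin.*

Under zero–one loss, $P$ is therefore determinate whenever the trend has no ties for the most likely label.

In the *forecasting task* there is no input. The learner predicts a probability vector $a$ for the whole sample $Z_s$ and pays $\frac12|a-\xi_s|^2$. This task has a margin on all stationary processes.

**Theorem 4 (Spectral criterion).** *Consider a family $\mathcal Z$ of stationary processes in the forecasting task.*

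1. *$\mathcal Z$ is learnable if and only if the union of its spectra is countable and (E) holds. In that case prospective ERM over Fourier hypotheses learns it.*
2. *If $\mathcal Z$ is closed, it is learnable if and only if the restriction of the map $P\mapsto\alpha_P\in\ell^1(\mathbb T)$ to each nonempty closed subfamily has a point of continuity. It is uniformly learnable if and only if this map is continuous.*
3. *If $\mathcal Z$ is learnable, or uniformly learnable, then the same holds for the supervised task under every time-invariant bounded loss.*

For closed stationary families, learnability by arbitrary nonlinear learners is thus decided by second-order statistics.

**Corollary 2 (Hidden Markov models).** *Fix any time-invariant bounded loss. One learner converges to Bayes risk on every finite-state hidden Markov model started from its recurrent states.*

Stationarity is not essential to the role of sinusoids. They are forced as soon as a uniformly learnable family has no preferred origin of time.

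**Proposition 1 (Why sinusoids?).** *Let $\mathcal Z$ be a closed, uniformly learnable family with a margin, whose members need not be stationary. Suppose it contains the law of $(Z_{s+1})_s$ whenever it contains that of $(Z_s)_s$. Then one countable class of Fourier hypotheses attains $V_P$ for all $P\in\mathcal Z$.*

## 7 Weak versus strong prospective learnability

In this section there are no inputs, $Y_s\in\{-1,1\}$, and predictions are numbers $a\in[-1,1]$. The zero–one loss of the corresponding randomized guess is $(1-ay)/2$. The squared loss $(a-y)^2/4$ gives the forecasting task.

We now define $c_\lambda$ and $f_s$ from $Y_s$ in place of $\xi_s$, and write $S_\Lambda=\sum_{\lambda\in\Lambda}|c_\lambda|^2$. When $\mathbb EY_s=0$, the chance learner of [1] has zero–one risk $1/2$. A family of such processes is *weakly learnable* if, for some learner and some $\varepsilon>0$, we have $P(R_t(A_t)<\frac12-\varepsilon)\to1$ for every member $P$. The definition in [1] also asks for uniformity in $P$.

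**Theorem 5 (Characterization of weak learnability).** *Use the zero–one loss.*

1. *For every countable subgroup $\Lambda\subset\mathbb T$, some learner has $L(A_t)\to\frac12(1-S_\Lambda)$ almost surely under every stationary $P$.*
2. *For every countable class $\mathcal H$, there is a countable subgroup $\Lambda$ with $\inf_{h\in\mathcal H}L(h)\ge\frac12(1-\sqrt{S_\Lambda})$ almost surely under every stationary $P$.*

*Hence a stationary family with $\mathbb EY_s=0$ is weakly learnable if and only if there are a countable $\Lambda$ and a $\gamma>0$ such that $S_\Lambda\ge\gamma$ almost surely under every member.*

Part 2 explains Scenario C, where the spectrum consists of nonzero multiples of $\vartheta$.

**Theorem 6 (Twice the Bayes risk, and no better).** *Parts 1 and 2 hold for both losses.*

1. *The learner of Theorem 5 has $\limsup_tL(A_t)\le2V_P$ almost surely for every stationary $P$ with spectrum in $\Lambda$.*
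2. *For $C<2$, no learner has $\limsup_t\mathbb E_PL(A_t)\le C\,\mathbb E_PV_P$ for all stationary ergodic $P$ with rational spectrum.*
3. *For every integer $q\ge3$ there is a stationary family, with $\mathbb EY_s=0$ and rational spectrum, on which three samples suffice for zero–one risk at most $1/q$, but which is not learnable.*

The family in part 3 is weakly but not strongly learnable in the exact sense of [1], although a countable class attains its Bayes risk.

**Remark 2 (When can one boost?).** Suppose a countable class attains Bayes risk, and Bayes risk is uniformly below chance. Theorem 5 then makes weak learnability automatic. Under a margin, the proof of Theorem 2 shows that it can be upgraded to learnability exactly when (E) holds. For noise-free problems, the setting of classical boosting [19], (E) holds with $\hat V_t=0$.

**Remark 3 (What does prospection cost?).** The proof of part 2 shows more. Under squared loss, any learner that learns all periodic sequences comes arbitrarily close to twice the Bayes risk, or exceeds it, infinitely often on a generic stationary process. Time-agnostic ERM converges to Bayes risk on that same process.

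## 8 Discussion

Within the assumptions above, prospective learning requires a countable supply of possible trends and some way of knowing when the trend has been exhausted. The first requirement concerns the embedding of time. The second concerns model selection, and a richer embedding cannot supply it.

Several cases remain open. We do not treat continuous inputs, discounted losses, or predictions that affect future data. Problems with tied Bayes hypotheses are covered by Theorems 3, 4(3), 5 and 6, but not by the general characterization. Finally, when Bayes risks converge non-uniformly over the family, we only bracket the strong learnability of [1] between two notions that we characterize.

## References

1. A. De Silva, R. Ramesh, R. Yang, S. Yu, J. T. Vogelstein, P. Chaudhari. Prospective learning: Learning for a dynamic future. *NeurIPS*, 2024.
2. Y. Bai, C. Shuai, A. De Silva, S. Yu, P. Chaudhari, J. T. Vogelstein. Prospective learning in retrospect. arXiv:2507.07965.
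3. Y. Bai, A. Acharyya, A. De Silva, Z. Shen, J. Hassett, J. T. Vogelstein. Optimal control of the future via prospective learning with control. arXiv:2511.08717.
4. S. Hanneke. Learning whenever learning is possible. *JMLR* 22, 2021.
5. A. P. Dawid, A. Tewari. On learnability under general stochastic processes. arXiv:2005.07605.
6. D. Ryabko. On finding predictors for arbitrary families of processes. *JMLR* 11, 2010.
7. D. Blackwell, L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.
8. L. Le Cam, L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 1960.
9. A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.* 22, 1994.
10. C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 1955.
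11. O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 1991.
12. T. Eisner, B. Farkas, M. Haase, R. Nagel. *Operator Theoretic Aspects of Ergodic Theory*. Springer, 2015.
13. J. Li, S. Tu, X. Ye. Mean equicontinuity and mean sensitivity. *Ergodic Theory Dynam. Systems* 35, 2015.
14. F. García-Ramos, B. Marcus. Mean sensitive, mean equicontinuous and almost periodic functions for dynamical systems. arXiv:1509.05246.
15. D. Ornstein, B. Weiss. Entropy is the only finitely observable invariant. *J. Mod. Dyn.* 1, 2007.
16. Y. Gutman, M. Hochman. On processes which cannot be distinguished by finitary observation. arXiv:math/0608310.
17. K. R. Parthasarathy. On the category of ergodic measures. *Illinois J. Math.* 5, 1961.
18. T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.
19. R. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.

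## Appendix A: Does this not follow from…

### A.1 …merging of opinions?

Every member of a countable family $\{P_k\}$ is absolutely continuous with respect to $Q=\sum_k2^{-k}P_k$. By Lemma 1, a learner for $Q$ learns the whole family. This is a form of the Blackwell–Dubins argument [7]. It does not reach even the IID Bernoulli family, because no single law dominates uncountably many mutually singular ones.

### A.2 …universal prediction?

All stationary processes on a finite alphabet can be predicted one step ahead by a single predictor, in average divergence [6]. Such a predictor abandons a pattern when the pattern ends. A frozen hypothesis cannot do so, and Theorem 6 measures the consequence.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

The minimum of $L$ over the first $k$ members of $\mathcal H$ decreases to $\inf_{\mathcal H}L$. The index attaining this minimum takes finitely many values. So it agrees, outside an event of arbitrarily small probability, with a function of finitely many samples. This proves part 1.

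Applying part 1 to a class that attains $V_P$ gives $\mathbb ER_t^*\downarrow\mathbb EV_P$. Also $R_t^*\ge\mathbb E[V_P\mid Z_{\le t}]$, and the right side tends to $V_P$ in $L^1$. Part 2 follows.

If $Q\ll P$, a class that attains $V_P$ also attains $V_Q$. Moreover, convergence in $P$-probability implies convergence in $Q$-probability. This gives part 3. ∎

### B.2 Proof of Theorem 1

The definitions give the following facts for determinate $P$.

- **(D1)** $\Delta_P(A)\le D_P(A)$, and $\Delta_P(A_n)\to0$ implies $D_P(A_n)\to0$.
- **(D2)** $|D_P(A)-D_P(A')|\le\mathbb E_Pd(A,A')\le D_P(A)+D_P(A')$.
- **(D3)** $P\mapsto\mathbb E_Pd(A,A')$ is continuous, since $d(A,A')$ depends on finitely many samples.

Call a set of processes *$\varepsilon$-good* if one rule $A$ has $D_Q(A)\le\varepsilon$ throughout it.

A process $P$ is robust in $F$ if and only if it has an $\varepsilon$-good neighborhood in $F$ for every $\varepsilon>0$. One direction is immediate. For the other, (D2) and (D3) give
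$$\limsup_{Q\to P}D_Q(B_m^P)\le\varepsilon+\mathbb E_Pd(A,B_m^P),$$
and the right side tends to $\varepsilon+D_P(A)\le2\varepsilon$.

**Necessity.** Let $(A_t)$ learn $\mathcal Z$, and let $F\subseteq\mathcal Z$ be nonempty and closed. The sets
$$F_{n,j}=\{P\in F:\ \mathbb E_Pd(A_s,A_t)\le1/j\ \text{ for all }s,t\ge n\}$$
are closed by (D3). For each $j$ they cover $F$, by determinacy. Letting $t\to\infty$ shows that $D_P(A_n)\le1/j$ on $F_{n,j}$.

By Baire's theorem, the union over $n$ of their interiors relative to $F$ is open and dense in $F$. Some $P$ lies in this union for every $j$. That $P$ is robust in $F$.

**Sufficiency.** We first show how to merge rules.

**Lemma 2 (Gluing).** *Suppose one countable class $\mathcal H_0$ attains $V_P$ for every $P\in\mathcal Z$. Let $K_1,\dots,K_n\subseteq\mathcal Z$ be nonempty and compact, and let $K_i$ be $\varepsilon_i$-good, with $\varepsilon_i>0$. Then one rule $A$ has $D_P(A)\le7\varepsilon_i$ for all $i$ and all $P\in K_i$.*

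*Proof.* Let $A_i$ be the rule for $K_i$, and let $K$ be the disjoint union of the $K_i$. Each rule $C$ defines a continuous function on $K$,
$$u_C(i,P)=\mathbb E_Pd(C,A_i)/\varepsilon_i.$$

Take any Borel probability $\pi$ on $K$. Put $Q=\int P\,d\pi$ and $V_0=\inf_{\mathcal H_0}L$. Lemma 1, applied to $Q$, gives rules $C_m$ with
$$\int\Delta_P(C_m)\,d\pi=\mathbb E_Q[L(C_m)-V_0]\le2^{-m}.$$
Hence $D_P(C_m)\to0$ for $\pi$-almost every $(i,P)$, by (D1). At these points (D2) gives $\limsup_mu_{C_m}\le1$. The functions are uniformly bounded, so $\inf_C\int u_C\,d\pi\le1$.

Suppose the convex hull of the functions $u_C$ missed the open convex set $\{u\in C(K):\max u<2\}$. The Hahn–Banach and Riesz theorems would give a nonzero separating measure. This measure is positive, because the open set is stable under subtracting nonnegative functions. After normalization it satisfies $\int u_C\,d\pi\ge2$ for all $C$, a contradiction.

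So there are finitely many rules $C^r$ and probability weights $\nu_r$ with $\sum_r\nu_ru_{C^r}<2$ on $K$.

Given the data, let $A$ output the hypothesis $C^r$ that minimizes $\sum_{r'}\nu_{r'}d(C^r,C^{r'})$. For any hypothesis $g$,
$$d(A,g)\le\sum_{r,r'}\nu_r\nu_{r'}d(C^r,C^{r'})+\sum_{r'}\nu_{r'}d(C^{r'},g)\le3\sum_r\nu_rd(C^r,g).$$
Take $g=A_i$ and integrate. This gives $\mathbb E_Pd(A,A_i)\le6\varepsilon_i$ on $K_i$, and (D2) finishes the proof. ∎

Now assume the robustness condition, and fix $k$ and $\varepsilon$. Let $W$ be the union of all relatively open subsets of $\mathcal Z_k$ that can be covered by countably many compact $\varepsilon$-good subsets of $\mathcal Z_k$. By the Lindelöf property, $W$ itself has such a cover.

Suppose $F=\mathcal Z_k\setminus W$ is nonempty. It is closed, so it has a robust member $P$. Some closed ball around $P$ meets $F$ in a compact $\varepsilon$-good set. This set, together with the cover of $W$, covers a neighborhood of $P$ in $\mathcal Z_k$. Thus $P\in W$, a contradiction. Therefore $W=\mathcal Z_k$.

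Repeat this for all $k$ and all $\varepsilon=2^{-j}$. We obtain a sequence of compact $\varepsilon_i$-good sets $K_i$, and each $P\in\mathcal Z$ lies in sets with arbitrarily small $\varepsilon_i$. The outputs of their rules form a countable class, which attains every $V_P$ by (D1).

Let $A^{(n)}$ be the rule that Lemma 2 gives for $K_1,\dots,K_n$. Then $D_P(A^{(n)})\to0$ for every $P\in\mathcal Z$. At time $t$ use $A^{(n(t))}$, where $n(t)\to\infty$ slowly enough that this rule needs at most $t$ samples.

**The uniform statement.** A margin gives $D_P(A)\le\varphi(\Delta_P(A))$ by Jensen's inequality. A uniformly learnable family is therefore $\varepsilon$-good for every $\varepsilon$, and all its members are robust.

Conversely, suppose all members of the compact family $\mathcal Z$ are robust. For each $\varepsilon=2^{-j}$, finitely many compact $\varepsilon$-good sets cover it. Their rules again supply a countable class that attains every $V_P$. Lemma 2 then gives one rule with excess risk at most $7\varepsilon$ on all of $\mathcal Z$. ∎

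### B.3 Proof of Corollary 1

Let $\mu$ be the input distribution. Under $P_h$, the strong law for bounded independent variables gives
$$L(g)=\eta+(1-2\eta)\,\mathsf M\big(\mu\{g_s\ne h_s\}\big)\quad\text{a.s.}$$
Thus $V_{P_h}=R_t^*=\eta$ and
$$d(g,h)\le\frac{L(g)-\eta}{(1-2\eta)\min_x\mu(x)}.$$
So the family has a margin, we may take $B_m^{P_h}=h$, and $D_{P_g}(h)=d(g,h)$.

The map $h\mapsto P_h$ is a continuous injection of a compact set, hence a homeomorphism onto a closed family. Now apply Theorem 1. For the uniform statement, use that continuity on a compact set is uniform. ∎

### B.4 Proof of Theorem 2

Write $V=V_P$. By Lemma 1, (E) says that $\hat V_t\to V$ in probability. Below, "with high probability" means with probability tending to one as $t\to\infty$, for each fixed $P$.

**A selection step.** Let $\theta_{j,t}$ be statistics with values in a pseudometric space. Suppose that for each $i<j$, the distance between $\theta_{i,t}$ and $\theta_{j,t}$ is at most $r_i$ with high probability. Let $J\le t$ be the largest index such that these bounds hold for all $i<j\le J$. For each fixed $i$, we have $J\ge i$ with high probability, and then $\theta_{J,t}$ is within $r_i$ of $\theta_{i,t}$.

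**Sufficiency.** Let $k_{j,t}$ be the least $k\le t$ with $e_t(g_k)\le\hat V_t+2^{-j}$, or $1$ if there is none. The hypothesis $\theta_{j,t}=g_{k_{j,t}}$ minimizes $e_t$ over $\{g_1,\dots,g_{k_{j,t}}\}$.

Let $\kappa$ be the least index with $L(g_\kappa)<V+2^{-j-1}$. It is almost surely finite by (C). With high probability, $g_\kappa$ passes the test, so $k_{j,t}\le\kappa$. Also $\max_{k\le\kappa}|e_t(g_k)-L(g_k)|\to0$ almost surely. Hence $L(\theta_{j,t})\le V+2^{1-j}$ with high probability.

By the margin, the selection step applies with $r_i=\varphi(2^{1-i})$. For every $i$, its output satisfies
$$L(\theta_{J,t})\le V+2^{1-i}+\varphi(2^{1-i})$$
with high probability. Its excess risk therefore tends to zero.

**Necessity of (C).** The outputs of a successful learner form a countable class $\mathcal H_0$ that attains every $V_P$. For each $h\in\mathcal H_0$ and each $j$, choose $g_{h,j}\in\mathcal G$ with $d(h,g_{h,j})<2^{-j}$, if one exists.

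Fix $P$, $j$, and $\eta>0$ with $\varphi(\eta)<2^{-j}$. Almost surely, some $h\in\mathcal H_0$ has loss below $V+\eta$, and so does some member of the countable subclass of $\mathcal G$ that attains $V_P$. By the margin, $g_{h,j}$ exists. Its loss is at most $V+\eta+2^{-j}$. Hence the hypotheses $g_{h,j}$ attain $V_P$.

**Necessity of (E).** Enumerate this class as $g_1,g_2,\dots$. Now let $k_{j,t}$ be the least $k\le t$ with $d(g_k,A_t)\le2^{-j}$, or $1$ if there is none. Put $\theta_{j,t}=e_t(g_{k_{j,t}})$.

Choose $0<\eta<2^{-j}$ with $\varphi(\eta)\le2^{-j}$, and let $\kappa$ be the least index with $L(g_\kappa)<V+\eta$. With high probability, $\kappa\le t$ and $L(A_t)<V+\eta$. On that event the margin gives $k_{j,t}\le\kappa$, and
$$V\le L(g_{k_{j,t}})\le V+\eta+2^{-j}.$$
As before, $|\theta_{j,t}-V|\le2^{1-j}$ with high probability. The selection step with $r_i=2^{2-i}$ yields $\hat V_t$. ∎

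### B.5 Proof of Theorem 3

We use the following classical facts [12, Chapters 16–17]. For a measure-preserving map $T$, the closed span of the eigenfunctions is $L^2$ of a $\sigma$-algebra, the Kronecker factor. Projection onto it commutes with composition by $T$. If $\psi$ is orthogonal to it, then
$$\frac1\tau\sum_{n<\tau}|\langle\psi\circ T^n,\psi\rangle|\to0.$$

Apply this to the shift. By the mean ergodic theorem, $c_\lambda\chi(\lambda s)$ is the projection of $\xi_s$ onto the eigenspace for $\chi(\lambda)$. So $f_s$ is the conditional expectation of $\xi_s$ given the Kronecker factor. In particular it is a probability vector, and $(\xi_s,f_s)$ is stationary. We set $c_\lambda=0$ outside the spectrum.

Write $\|b\|^2=\mathsf M(|b_s|^2)$ and $\alpha_{P,t}(\lambda)=\mathbb E_P|\hat c_{\lambda,t}|^2$. We need three consequences.

- **(F1)** For bounded deterministic $b$, we have $\frac1\tau\sum_{s\le\tau}b_s\cdot(\xi_s-f_s)\to0$ in $L^2$. To see this, expand the square and use the decay of correlations above.
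- **(F2)** Almost surely, $\|f-p\|^2=\sum_\lambda|c_\lambda-p_\lambda|^2$ for every trigonometric polynomial $p_s=\sum p_\lambda\chi(\lambda s)$. Indeed, by Birkhoff's theorem, truncating $f$ to a finite set $\Lambda$ has expected squared error $\sum_{\lambda\notin\Lambda}\alpha_P(\lambda)$. A subsequence of truncations therefore converges to $f$ almost surely, and Parseval's identity for polynomials applies.
- **(F3)** $\alpha_{P,t}(\lambda)-\alpha_P(\lambda)=\mathbb E_P|\hat c_{\lambda,t}-c_\lambda|^2$, because $c_\lambda$ is an orthogonal projection of $\hat c_{\lambda,t}$. Thus $\alpha_P(\lambda)=\inf_t\alpha_{P,t}(\lambda)$ is upper semicontinuous in $P$.

Let $\ell^h_s$ be the vector $(\ell(h_s(x),y))_{x,y}$, so that $L(h)=\mathsf M(\ell_s^h\cdot\xi_s)$. Its norm is at most $C_0=|\mathcal X\times\mathcal Y|^{1/2}$, and $\beta$ is $C_0$-Lipschitz. Let $V^0$ be the limit in the theorem, which exists by Birkhoff's theorem.

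**Lower bound.** Fix $h$ and a real trigonometric polynomial $p$. Choose times $\tau_n$ along which the averages of $\ell^h_s\cdot p_s$ tend to their limsup. Pass to a subsequence along which (F1), with $b=\ell^h$, holds almost surely. Then
$$L(h)\ge\mathsf M(\ell^h_s\cdot p_s)-C_0\|p-f\|\ge\mathsf M(\ell^h_s\cdot f_s)-2C_0\|p-f\|.$$
Let $p$ range over the countably many real polynomials with frequencies in the spectrum and coefficient entries in $\mathbb Q+i\mathbb Q$. By (F2), almost surely,
$$L(h)\ \ge\ \mathsf M(\ell_s^h\cdot f_s)\ =\ V^0+\mathsf M\big(\ell^h_s\cdot f_s-\beta(f_s)\big)\ \ge\ V^0. \tag{1}$$

**Fourier hypotheses.** The indicator of an arc, evaluated at $s\lambda$, is a $\|\cdot\|$-limit of uniformly bounded polynomials with frequencies in $\mathbb Z\lambda$. This follows from periodicity if $\lambda$ is rational, and from equidistribution otherwise. Taking sums and products, any function of a Fourier hypothesis $h_s$ is a limit of polynomials whose frequencies lie in the group generated by those of $h$.

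For a polynomial $b$, the averages of $b_s\cdot\xi_s$ and of $b_s\cdot f_s$ converge almost surely to the same limit, by (F2). The same then holds for $b=\ell^h$. So $e_t(h)$ converges almost surely to $\mathsf M(\ell^h_s\cdot f_s)$.

**Upper bound.** A real polynomial $p$ is a continuous function of $(s\lambda_1,\dots,s\lambda_r)$. Given $\eta>0$, a fine partition of the torus yields a Fourier hypothesis $h=h^{p,\eta}$ with $\ell^h_s\cdot p_s\le\beta(p_s)+\eta$ for all $s$. Therefore
$$L(h^{p,\eta})\le V^0+\eta+2C_0\|p-f\|\quad\text{a.s.} \tag{2}$$
Using the same countable set of polynomials and rational $\eta$, we conclude that $V_P=V^0$ and that these hypotheses attain it.

**Uniqueness.** At each time $s$, either the loss vectors of $h$ and $g$ are within $w_\eta(f_s)$ in the maximum norm, or one of them has risk at least $\beta(f_s)+\eta$ under $f_s$. By (1),
$$d(h,g)\le\mathsf M\big(w_\eta(f_s)\big)+\frac{L(h)+L(g)-2V_P}{\eta}.$$
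The function $w_\eta$ is lower semicontinuous, hence measurable. The first term has mean $\mathbb E\,w_\eta(f_1)$, which proves the claim about determinacy. For the margin, take $\varphi(u)=\inf_\eta\{w(\eta)+2u/\eta\}$. ∎

### B.6 Proofs of Theorem 4 and Corollary 2

In the forecasting task, the risk of $a$ under $f_s$ exceeds $\beta(f_s)$ by $\frac12|a-f_s|^2$, and the loss is $\sqrt2$-Lipschitz. So $w_\eta\le4\sqrt\eta$, which gives the margin. Moreover,
$$\tfrac12\|h-f\|^2\le L(h)-V_P\le\sqrt2\,\|h-f\|\quad\text{a.s.} \tag{3}$$
The first inequality is (1). For the second, compare $h$ with hypotheses whose losses decrease to $V_P$. These converge to $f$ by the first inequality.

**Part 1.** If the union of the spectra is countable, the hypotheses in (2) give (C).

Conversely, suppose a countable Fourier class attains every $V_P$. By (3), the trend is almost surely a limit of polynomials with frequencies in one fixed countable group. By (F2), every spectrum lies in this group. Now apply Theorem 2.

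**Part 2.** By Theorem 1, it suffices to show that $P$ is robust in $F$ exactly when $Q\mapsto\alpha_Q$, restricted to $F$, is continuous at $P$.

By (3) and $\Delta_Q\le D_Q\le\varphi(\Delta_Q)$, robustness means the following: for every $\varepsilon$, some rule $A$ has $\mathbb E_Q\|A-f\|^2\le\varepsilon$ for all $Q\in F$ near $P$. Here $f$ is the trend of $Q$.

For a finite symmetric set $\Lambda$, put $\hat p_s=\sum_{\lambda\in\Lambda}\hat c_{\lambda,t}\chi(\lambda s)$. By (F2) and (F3),
$$\mathbb E_Q\|\hat p-f\|^2=\sum_{\lambda\in\Lambda}(\alpha_{Q,t}-\alpha_Q)(\lambda)+\sum_{\lambda\notin\Lambda}\alpha_Q(\lambda)=\|\mathbf 1_\Lambda\alpha_{Q,t}-\alpha_Q\|_{\ell^1}. \tag{4}$$
The term $\mathbf 1_\Lambda\alpha_{Q,t}$ is continuous in $Q$. Choose $\Lambda$ and $t$ so that (4) is at most $\varepsilon$ at $Q=P$.

If $\alpha$ is continuous at $P$, then (4) is at most $2\varepsilon$ nearby. Projecting each $\hat p_s$ onto the simplex gives a rule with no larger error. So $P$ is robust.

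Conversely, let $A$ satisfy $\mathbb E_Q\|A-f\|^2\le\varepsilon$ near $P$. The function $Q\mapsto\mathbb E_Q\|A-\hat p\|^2$ is continuous and is at most $4\varepsilon$ at $P$, so it is at most $9\varepsilon$ nearby. By the triangle inequality, (4) is at most $16\varepsilon$ nearby. Thus $\limsup_{Q\to P}\|\alpha_Q-\alpha_P\|_{\ell^1}\le17\varepsilon$, and $\varepsilon$ is arbitrary.

**Part 3.** Suppose the forecasting learner outputs $h$ at time $t$. Choose a real polynomial $p$ whose distance from $h$ is within $1/t$ of the infimum over all such polynomials. By (F2), $\|p-f\|\le2\|h-f\|+1/t$ almost surely. Output $h^{p,1/t}$ for the supervised loss, and apply (2) and (3). ∎

**Proof of Corollary 2.** Stationary hidden Markov models with $k$ states form a closed family, since they are a continuous image of a compact parameter set.

For $n\ge1$, the correlation $\mathbb E[\xi_1\cdot\xi_{1+n}]$ is linear in the $n$th power of the transition matrix. Its Cesàro mean against $\chi(-\lambda n)$ is $\alpha_P(\lambda)$. So $\alpha_P(\lambda)=0$ unless $\chi(\lambda)$ is an eigenvalue of that matrix. By Perron–Frobenius theory, such an eigenvalue is a root of unity of order at most $k$.

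On this family, $\alpha$ therefore has finitely many coordinates, each upper semicontinuous by (F3). On any nonempty closed subfamily, each coordinate is continuous on a dense $G_\delta$ set. They have a common point of continuity, which is robust.

Theorem 1 shows that the union over $k$ is learnable in the forecasting task, and Theorem 4(3) handles the given loss. A chain started from its recurrent states is absolutely continuous with respect to a stationary version, so Lemma 1 completes the proof. ∎

### B.7 Proof of Proposition 1

Let $(A_t)$ be a learner with $\varepsilon_t=\sup_P\Delta_P(A_t)\to0$. Let $\mathcal H_0$ be its set of outputs, and put $V_0=\inf_{\mathcal H_0}L$. Let $\delta(h)$ be the $d$-distance from $h$ to the Fourier hypotheses.

Fix $P\in\mathcal Z$, and let $P_u$ be the law of $(Z_{s+u})_s$. Let $\pi$ be a limit point of the uniform distributions on $P_0,\dots,P_{n-1}$. Then $\pi$ is supported on $\mathcal Z$, and $Q=\int P'\,d\pi(P')$ is stationary.

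For each $h$, we have $L(h)\ge V_0$ almost surely under every member of $\mathcal Z$. So $V_Q=V_0$. It follows that $\Delta_Q(A_t)\le\varepsilon_t$ and that the margin inequality holds under $Q$. By Theorem 3, Fourier hypotheses attain $V_Q$. The margin and Jensen's inequality give $\mathbb E_Q\delta(A_t)\le\varphi(\varepsilon_t)$.

Since $\delta(A_t)$ depends on finitely many samples, some $u$ has $\mathbb E_{P_u}\delta(A_t)\le\varphi(\varepsilon_t)+1/t$.

Apply $A_t$ to $Z_{u+1},\dots,Z_{u+t}$ and delay its output by $u$ steps. Under $P$ this rule has excess risk $\Delta_{P_u}(A_t)\le\varepsilon_t$. Delays do not change $\delta$.

For every delay $h$ of a member of $\mathcal H_0$ and every $j$, choose a Fourier hypothesis within $\delta(h)+1/j$ of $h$. The resulting countable class does not depend on $P$. Its infimal loss exceeds $V_P$ by at most $\varepsilon_t+\varphi(\varepsilon_t)+1/t$ in expectation, for every $t$. ∎

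### B.8 Proof of Theorem 5

**Part 1.** We use Bochner–Fejér kernels. A countable abelian group has finite subsets $F_n$ with
$$k_n(\lambda):=\frac{|F_n\cap(F_n+\lambda)|}{|F_n|}\to1\quad\text{for every }\lambda\in\Lambda.$$
Define
$$K_n(s)=\frac1{|F_n|}\Big|\sum_{\lambda\in F_n}\chi(\lambda s)\Big|^2=\sum_\lambda k_n(\lambda)\chi(\lambda s)\ \ge0.$$
For fixed $n$, the average $\frac1t\sum_{u\le t}K_n(s-u)$ tends to one uniformly in $s$. Choose $n=n(t)\to\infty$ so slowly that this average is at most $1+1/n$ for all large $t$. The learner outputs
$$h_s=\frac n{n+1}\cdot\frac1t\sum_{u\le t}Y_uK_n(s-u)\in[-1,1].$$

Its Fourier coefficients are $\hat h_\lambda=\frac n{n+1}k_n(\lambda)\hat c_{\lambda,t}$. Almost surely they converge to $c_\lambda$ for every $\lambda\in\Lambda$. Since $\sum_\lambda|\hat h_\lambda|^2\le1$, they converge weakly in $\ell^2(\Lambda)$. Hence
$$L(A_t)=\tfrac12\Big(1-\sum_\lambda\hat h_\lambda\bar c_\lambda\Big)\to\tfrac12(1-S_\Lambda).$$

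**Part 2.** For each $h\in\mathcal H$, choose times $\tau_n$ along which the averages of $h_sh_{s+k}$ converge for every $k$. By Herglotz's theorem, the limits are the Fourier coefficients of a finite symmetric measure $\mu_h$ on $\mathbb T$. Let $\Lambda$ be the group generated by the atoms of all the measures $\mu_h$.

Averaging over $m$ shifts and applying Cauchy–Schwarz gives
$$\limsup_n\Big|\frac1{\tau_n}\sum_{s\le\tau_n}h_s\chi(\lambda s)\Big|^2\le\int\Big|\frac1m\sum_{k\le m}\chi(k(\lambda+x))\Big|^2d\mu_h(x).$$
As $m\to\infty$, the right side tends to $\mu_h(\{-\lambda\})$, which is zero for $\lambda\notin\Lambda$.

Approximate $f$ by its truncations, using (F2). Frequencies outside $\Lambda$ contribute nothing to the averages of $h_sf_s$ along $\tau_n$. By Cauchy–Schwarz, those inside $\Lambda$ contribute at most $\sqrt{S_\Lambda}$. Along a further subsequence, (F1) holds almost surely and lets us replace $f$ by $Y$. Thus $L(h)\ge\frac12(1-\sqrt{S_\Lambda})$.

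**The equivalence.** Part 1 gives $R_t(A_t)\to\frac12(1-S_\Lambda)$ in $L^1$, which proves sufficiency.

For necessity, apply part 2 to the outputs of a weak learner. Then
$$R_t(A_t)\ge\mathbb E\big[\tfrac12(1-\sqrt{S_\Lambda})\mid Z_{\le t}\big]\to\tfrac12(1-\sqrt{S_\Lambda})\quad\text{a.s.}$$
So $S_\Lambda\ge4\varepsilon^2$ almost surely. ∎

### B.9 Proof of Theorem 6

**Part 1.** When the spectrum lies in $\Lambda$, the zero–one loss of the learner tends to $\frac12\mathsf M(1-f_s^2)$. By Theorem 3, $V_P$ equals $\frac12\mathsf M(1-|f_s|)$ for the zero–one loss and $\frac14\mathsf M(1-f_s^2)$ for the squared loss. The claim follows from the inequalities
$$1-f^2\le2(1-|f|),\qquad (a-y)^2/4\le(1-ay)/2.$$

**Part 2.** For $q\ge1$, let $\mathcal S_q$ be the compact set of stationary laws under which any two occurrences of $-1$ are at least $q$ steps apart. Put $\rho=\rho(P)=P(Y_1=-1)\le1/q$. Define
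$$\mathcal T=\Big\{P\in\mathcal S_q:\ \inf_t\frac1{t^2}\sum_{s,u\le t}|\operatorname{Cov}_P(Y_s,Y_u)|=0\Big\}.$$
This is a $G_\delta$ set. Applying (F3) to $Y_s-\mathbb EY_s$ shows that its members have the constant trend $f_s=1-2\rho$.

The set $\mathcal T$ is dense. Given $P\in\mathcal S_q$, concatenate independent $n$-blocks drawn from $P$, separated at random by $q$ or $q+1$ symbols $+1$. The stationary version is a function of an irreducible aperiodic finite Markov chain, so it lies in $\mathcal T$. It converges to $P$ as $n\to\infty$.

Periodic laws, meaning uniform laws on one periodic orbit, are dense too. Take a finite list of admissible $n$-blocks with nearly the right frequencies, separate them by $q$ symbols $+1$, and repeat the list forever.

Now suppose that a learner has $\mathbb E_PL(A_t)\to0$ for every periodic $P\in\mathcal S_q$. Any finite ratio $C$ forces this, since periodic laws have $V_P=0$. Define
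$$\psi_\rho(h)=\mathsf M\big((1-\rho)\ell(h_s,1)+\rho\,\ell(h_s,-1)\big),\qquad G_t(P)=\mathbb E_P\,\psi_{\rho(P)}(A_t).$$
The function $\psi$ is $1$-Lipschitz in $\rho$ and with respect to $d$. So $G_t$ is continuous.

Let $P$ be periodic. On each of its finitely many paths $y$, the loss of $A_t$ tends to zero, so $d(A_t,y)\to0$. For both losses $\psi_\rho(y)=2\rho(1-\rho)$. Hence $G_t(P)\to2\rho(1-\rho)$. It follows that
$$\bigcap_n\bigcup_{t\ge n}\big\{P\in\mathcal S_q:\ G_t(P)>2\rho(1-\rho)-1/n\big\}$$
is a $G_\delta$ set containing all periodic laws. It is therefore dense.

Intersect it with $\mathcal T$, with the open dense set $\{\rho>0\}$, and with the weakly mixing laws. The last set is a dense $G_\delta$ by the same argument as for $\mathcal T$, applied to the indicators of all finite words. By Baire's theorem, the intersection is a dense $G_\delta$.

Every $P$ in it is ergodic, with spectrum contained in $\{0\}$. By (1), $L(h)\ge\psi_\rho(h)$ almost surely for each $h$. Therefore
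$$\limsup_t\mathbb E_PL(A_t)\ge2\rho(1-\rho). \tag{5}$$

For the squared loss, $V_P=\rho(1-\rho)$, so the ratio is at least $2$. The case $q=1$ gives Remark 3. For the zero–one loss and $q\ge2$, we have $V_P=\rho$, so the ratio is at least $2(1-1/q)$. This exceeds $C$ for large $q$.

The argument used only periodic and weakly mixing processes, so it also proves the claim in Scenario D.

**Part 3.** Consider the laws of
$$Y_s=\zeta(-1)^sW_s,$$
where $W$ has a law in $\mathcal S_q$ with rational spectrum and $\zeta$ is an independent fair sign. These processes are stationary, with mean zero and rational spectrum.

At most one of $W_1,W_2,W_3$ equals $-1$. So $\zeta$ is the majority of $(-1)^sY_s$ over $s\le3$. The hypothesis $h_s=\zeta(-1)^s$ then has loss at most $1/q$ on every path.

Suppose the family were learnable. By Lemma 1, the learner would also converge to Bayes risk on each law conditioned on $\zeta=1$. Multiplying data and predictions by $(-1)^s$ preserves all losses. We would thus obtain a learner for all members of $\mathcal S_q$ with rational spectrum. This contradicts (5), because $2\rho(1-\rho)>\rho$ when $0<\rho\le1/3$. ∎
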